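\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assm}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pd}{p^{\dagger}}
\newcommand{\xd}{x^{\dagger}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title[Convergence of Adaptive Incentive Design]{A Short Proof of Convergence for Externality-Based Adaptive Incentive Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Why does slowly charging learning players for their externalities lead them to the social optimum? Maheshwari, Kulkarni, Wu and Sastry answer this question with a convergence theorem whose proof rests on two-timescale stochastic approximation and on the theory of cooperative flows. We give a short, self-contained proof that uses neither. The incentives are controlled by one observation about the upper limit of a real sequence, and the cooperative case is completed by a connectedness argument. Atomic and non-atomic games are treated together, with no Lipschitz assumption. The theorem as printed is false, and we prove it with two hypotheses restored that its original proof also needs: stability of the players' dynamics, and boundedness of the iterates, which is automatic for compact strategy sets. Counterexamples show that neither can be dropped, and determine how the cooperative condition must be read.
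\end{abstract}

\maketitle

\section{Introduction}

A planner who charges each player for the cost they impose on society can make the social optimum a Nash equilibrium. When the players are still learning, the right charge has to be learned as well. Maheshwari, Kulkarni, Wu and Sastry \cite{MKWS22} proposed to move the charge slowly toward the externality of the current strategy profile. Their main result \cite[Theorem 3.3]{MKWS22} asserts that strategies and incentives then converge to the social optimum, under either a cooperativity condition (C1) or a Lyapunov condition (C2).

The proofs of this result that we know approximate the incentives by a differential equation. The paper \cite{MKWS22} obtains this equation from Borkar's two-timescale theorem \cite{Borkar}, studies it by Hirsch's theory of cooperative systems \cite{Hirsch} or by Lyapunov's theorem, and finds its rest point by Brouwer's theorem. The later paper \cite{MKWS26} by the same authors follows the same route, assuming a Lipschitz equilibrium map. The paper \cite{VZZ} analyzes a related incentive rule through asymptotic pseudo-trajectories and chain transitive sets. Additionally, \cite{PL,CT} extend the two-timescale theory to differential and hybrid inclusions. How much of this theory does the result need?

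We show that the Arzel\`a--Ascoli theorem and calculus suffice (Theorem \ref{thm:main}). Let $h(p)$ be the equilibrium externality under the incentive $p$, minus $p$. The proof has three steps.
\begin{enumerate}
\item At every limit point of the iterates, the players are in equilibrium (Lemma \ref{lem:fast}).
\item Every smooth function of the incentives attains its upper limit at a limit point where its derivative along $h$ is nonnegative (Lemma \ref{lem:slow}). Applied to the Lyapunov function, this settles (C2).
\item Applied to the coordinates, the same lemma shows under (C1) that $h\ge0$ at the upper limit of the incentives and $h\le0$ at the lower limit. Since $h^{-1}$ reverses order (Proposition \ref{prop:order}), both limits are the optimal incentive.
\end{enumerate}
No differential equation for the incentives appears. The proof also does without Gronwall estimates, chain recurrence, converse Lyapunov theorems, monotone flows and fixed point theorems.

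Our statement is not word for word the printed one, because the printed one is false (Proposition \ref{prop:counter}). It omits two hypotheses of the theorem of Borkar that its proof invokes. First, it asks that the strategy updates converge for each fixed incentive, whereas one needs global asymptotic stability of the associated dynamics. Second, it does not ask for bounded iterates, which matters when strategy sets are unbounded. For such sets, the sign conditions in (C1) must also be read for all players jointly. Our remaining hypotheses are those of \cite{MKWS22} or weaker.

Several of our ideas have earlier sources. Step 1 is the standard invariance argument for limit sets, as in \cite{BHS}, and we include its proof. Step 2 is a discrete form of the fluctuation lemma of Hirsch, Hanisch and Gabriel \cite{HHG}. Comparing upper and lower limits as in Step 3 is familiar from that work and from the analysis of monotone schemes \cite{BS}. Proposition \ref{prop:order} says that $-h$ is an $M$-function in the sense of Rheinboldt \cite{Rheinboldt}, and its proof imitates the continuity method for elliptic maximum principles. The formula for the optimal incentive appears in \cite{MKWS26}. Our contribution is to invert all of $h$ explicitly, and to show that this inverse and the fluctuation lemma together replace the dynamical theory of the slow timescale.

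Sec.~\ref{sec:model} sets up the games and the dynamics, and Sec.~\ref{sec:results} states the results. Sec.~\ref{sec:app} checks the hypotheses in examples and presents the counterexamples. Sec.~\ref{sec:conc} concludes. The whole proof of the theorem is in Appendices \ref{app:first}--\ref{app:main}.

\subsection*{Notations}
The indices $i,j$ refer to coordinates, and $k$ to time steps. Inequalities between vectors, and upper and lower limits of vectors, are taken coordinatewise. The norm is Euclidean, and $\one$ is the all-ones vector. We write $p\to\pm\infty$ when $p_i\to\pm\infty$ for every $i$.

\section{Model}\label{sec:model}

\subsection{Static games}
We recall the two classes of games in \cite{MKWS22}. In each, the planner chooses an incentive vector $p\in\R^n$.

\subsubsection{Atomic games}
Player $i$ chooses $x_i$ in a closed interval $X_i$ and pays $\ell_i(x)+p_ix_i$, where $\ell_i$ is strictly convex in $x_i$. Put $X=\prod_iX_i$ and $F_i=\partial\ell_i/\partial x_i$.

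\subsubsection{Non-atomic games}
Finitely many populations divide their masses among finitely many actions. Thus $X$ is a product of simplices, with one coordinate $i$ for each pair of a population and one of its actions. That action costs $F_i(x)+p_i$.

\medskip
In both classes, $X\subset\R^n$ is nonempty, closed and convex, $F$ is continuous, and $x\in X$ is a Nash equilibrium exactly when
\begin{equation}\label{eq:VI}
\ip{F(x)+p,\;x'-x}\ge0\qquad\text{for all }x'\in X.
\end{equation}
As in \cite{MKWS22}, it is part of the model that each $p$ has a unique equilibrium $x^*(p)$, and that the social cost $\Phi$ is strictly convex and continuously differentiable, with a minimizer $\xd$ on $X$. We use nothing else about the games, so one argument covers both classes. The \emph{externality} $e$ and the \emph{equilibrium drift} $h$ are
\[
e(x)=\nabla\Phi(x)-F(x),\qquad h(p)=e(x^*(p))-p.
\]

\subsection{Learning dynamics}
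Given a learning rule $f:X\times\R^n\to X$ and step sizes $\gamma_k,\beta_k\in(0,1)$, the updates are
\begin{align}
x_{k+1}&=x_k+\gamma_k\big(f(x_k,p_k)-x_k\big),\tag{$x$-update}\label{eq:x}\\
p_{k+1}&=p_k+\beta_k\big(e(x_k)-p_k\big).\tag{$p$-update}\label{eq:p}
\end{align}

\begin{assm}\label{assm:steps}
$\sum_k\gamma_k=\sum_k\beta_k=\infty$, $\gamma_k\to0$ and $\beta_k/\gamma_k\to0$.
\end{assm}

This is weaker than \cite[Assumption 2.2]{MKWS22}, which requires square-summable steps. Our second assumption concerns the players' dynamics under a fixed incentive,
\begin{equation}\label{eq:fast}
\dot y=f(y,p)-y.
\end{equation}
Best responses in non-atomic games are discontinuous, so we use generalized solutions. Let $K_\delta(x,p)$ be the closed convex hull of the vectors $f(x',p')-x'$ with $(x',p')$ within distance $\delta$ of $(x,p)$. A \emph{solution} of \eqref{eq:fast} is a locally Lipschitz curve $y$ in $X$ with $\dot y(t)\in\bigcap_{\delta>0}K_\delta(y(t),p)$ for almost every $t$. For continuous $f$, these are the ordinary solutions.

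\begin{assm}\label{assm:fast}
The rule $f$ is bounded on bounded sets, and for each $p$ the point $x^*(p)$ is globally asymptotically stable for \eqref{eq:fast}. That is:
\begin{itemize}
\item[(i)] every solution on $[0,\infty)$ converges to $x^*(p)$;
\item[(ii)] for every $\varepsilon>0$ there is $\eta>0$ such that solutions starting within $\eta$ of $x^*(p)$ stay within $\varepsilon$ of it.
\end{itemize}
\end{assm}

This takes the place of \cite[Assumption 2.3]{MKWS22}, which asks that \eqref{eq:x} converge to $x^*(p)$ when $p_k\equiv p$. It is the hypothesis of \cite{Borkar} on the fast dynamics, without the Lipschitz conditions. No uniformity in $p$ is required.

\section{General results}\label{sec:results}

Sec.~\ref{sec:fixed} gives two facts about the static game, and Sec.~\ref{sec:conv} gives the convergence theorem.

\subsection{Fixed point analysis}\label{sec:fixed}
The incentive is at rest, with the players in equilibrium, exactly when $h(p)=0$. More generally, solving $h(p)=u$ amounts to minimizing the tilted social cost $\Phi(x)-\ip{u,x}$. This gives our first proposition.

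\begin{prop}\label{prop:inverse}
The map $h$ is injective, its range is convex, and its inverse is continuous. It vanishes at $\pd:=e(\xd)$, and $x^*(\pd)=\xd$.
\end{prop}

The cooperativity condition is the following.
\begin{itemize}
\item[(C1)] $\partial h_i/\partial p_j>0$ on $\R^n$ for all $i\ne j$. Moreover, either $\lim_{p\to\infty}h_i(p)<0$ for all $i$, or $\lim_{p\to-\infty}h_i(p)>0$ for all $i$.
\end{itemize}
Infinite limits are allowed. The paper \cite{MKWS22} requires the first alternative when the externalities at $x^*(0)$ are nonnegative, and the second when they are nonpositive. We accept either one, whatever these signs are. If $X$ is compact, then $e$ is bounded and both hold automatically.

\begin{prop}\label{prop:order}
Under \textup{(C1)}, $h(a)\le h(b)$ implies $a\ge b$.
\end{prop}

\subsection{Convergence to optimal incentive mechanism}\label{sec:conv}

\begin{theorem}\label{thm:main}
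Consider an atomic or non-atomic game under Assumptions \ref{assm:steps} and \ref{assm:fast}. Suppose that \textup{(C1)} or the following condition holds.
\begin{itemize}
\item[(C2)] There is a continuously differentiable $V:\R^n\to\R$ with $V(\pd)=0$ such that $V(p)>0$ and $\ip{\nabla V(p),h(p)}<0$ for all $p\ne\pd$.
\end{itemize}
Then every bounded sequence generated by \eqref{eq:x}--\eqref{eq:p} satisfies
\[
\lim_{k\to\infty}(x_k,p_k)=(\xd,\pd).
\]
If $X$ is compact, as in every non-atomic game, then all generated sequences are bounded.
\end{theorem}

Condition (C2) of \cite{MKWS22} implies ours, since it additionally bounds $V$ and its rate of decrease by comparison functions.

The theorem follows from two lemmas. In both, Assumptions \ref{assm:steps} and \ref{assm:fast} hold, and $(x_k,p_k)$ is a bounded sequence generated by the updates.

\begin{lemma}\label{lem:fast}
Every limit point $(x,p)$ of $(x_k,p_k)$ satisfies $x=x^*(p)$.
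\end{lemma}

\begin{lemma}\label{lem:slow}
For every continuously differentiable $W:\R^n\to\R$, the sequence $(p_k)$ has a limit point $q$ with
\[
W(q)=\limsup_{k\to\infty}W(p_k)\qquad\text{and}\qquad\ip{\nabla W(q),h(q)}\ge0.
\]
\end{lemma}

The learning rule enters the proof only through the conclusion of Lemma \ref{lem:fast}. That conclusion and boundedness are also necessary for convergence to $(\xd,\pd)$. Under Assumption \ref{assm:steps} and either (C1) or (C2), these two properties therefore characterize convergence for an arbitrary rule $f$.

\section{Applications}\label{sec:app}

We now examine the two restored hypotheses. The proof of Theorem \ref{thm:main} does not depend on this section.

\subsection{Games with compact strategy sets}
Here boundedness is automatic. The map $x^*$ has closed graph by \eqref{eq:VI}, so it is continuous. Hence the \emph{equilibrium update} $f(x,p)=x^*(p)$ satisfies Assumption \ref{assm:fast}.

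So does every best response update in the non-atomic games of \cite{MKWS22}, where $F$ is continuously differentiable and strictly monotone. Indeed, the best response correspondence has convex values and closed graph, so solutions of \eqref{eq:fast} satisfy $\dot y\in\mathrm{BR}(y,p)-y$. For continuously differentiable monotone costs, the set of equilibria is globally asymptotically stable for this inclusion \cite{HS}.

\subsection{Atomic aggregative and Cournot games}
In these two examples of \cite{MKWS22}, the maps $f$, $e$ and $x^*$ are affine on the whole space. Under the hypotheses made there, the matrices $A=D_xf-I$ and $B=Dh$ are Hurwitz. Choose positive definite $P,Q$ with $A^\top P+PA=B^\top Q+QB=-I$. The corresponding quadratic forms give Assumption \ref{assm:fast} and (C2).

To check boundedness, put $d_k=x_k-x^*(p_k)$ and $q_k=p_k-\pd$. Then
\begin{align*}
d_{k+1}&=d_k+\gamma_kAd_k+O\big(\beta_k(\|d_k\|+\|q_k\|)\big),\\
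q_{k+1}&=q_k+\beta_kBq_k+O\big(\beta_k\|d_k\|\big).
\end{align*}
In one step, $d_k^\top Pd_k+q_k^\top Qq_k$ therefore increases by at most
\[
-(1-o(1))\big(\gamma_k\|d_k\|^2+\beta_k\|q_k\|^2\big)+O(\beta_k)\|d_k\|\|q_k\|.
\]
This is nonpositive for large $k$, since $\beta_k/\gamma_k\to0$. So the iterates are bounded, and Theorem \ref{thm:main} applies from every initial point.

\subsection{Counterexamples to the printed statement}

\begin{prop}\label{prop:counter}
In each of the following cases, there are an atomic game, a Lipschitz rule $f$ and step sizes satisfying Assumptions 2.2 and 2.3 of \cite{MKWS22}, for which some generated sequence does not converge to $(\xd,\pd)$.
\begin{itemize}
\item[(a)] The set $X$ is compact, and \textup{(C2)} holds as stated in \cite{MKWS22}.
\item[(b)] The rule is the equilibrium update, and both \textup{(C1)} and \textup{(C2)} hold as stated in \cite{MKWS22}.
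\item[(c)] The rule is the equilibrium update, the sequence is bounded, and $\partial h_i/\partial p_j>0$ for $i\ne j$. For each $i$ separately, $\lim_{p\to\infty}h_i(p)<0$ if $e_i(x^*(0))\ge0$, and $\lim_{p\to-\infty}h_i(p)>0$ if $e_i(x^*(0))\le0$.
\end{itemize}
\end{prop}

By (a), convergence under fixed incentives cannot replace Assumption \ref{assm:fast}. By (b), boundedness cannot be omitted. By (c), on unbounded strategy sets the alternative in (C1) cannot be chosen player by player.

\section{Conclusion}\label{sec:conc}
Once the players are known to be in equilibrium at limit points, convergence of externality-based incentives is a statement about upper and lower limits. A single lemma handles the Lyapunov condition and the cooperativity condition. The latter needs one more fact, that $h^{-1}$ reverses order, and this comes from the convexity of the social cost.

\appendix
\section{Proofs}

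\subsection{Proof of Proposition \ref{prop:inverse}}\label{app:first}
Let $\Psi_u(x)=\Phi(x)-\ip{u,x}$, and let $\xi(u)$ be its unique minimizer on $X$ when there is one. If $p=e(x)-u$, then $F(x)+p=\nabla\Psi_u(x)$, so \eqref{eq:VI} says exactly that $x$ minimizes $\Psi_u$. Hence
\[
h(p)=u\quad\Longleftrightarrow\quad\xi(u)\text{ exists and }p=e(\xi(u))-u,
\]
and in that case $x^*(p)=\xi(u)$. This proves injectivity and, with $u=0$, the claims about $\pd$.

Suppose $\xi(u)$ exists, and let $\rho>0$. There is $\varepsilon>0$ such that
\[
\Psi_u(x)\ge\Psi_u(\xi(u))+\varepsilon\|x-\xi(u)\|\qquad\text{for }x\in X,\ \|x-\xi(u)\|\ge\rho.
\]
This holds at distance $\rho$ by compactness, and beyond it by convexity. It forces $\|\xi(u')-\xi(u)\|<\rho$ whenever $\|u'-u\|<\varepsilon$, so $\xi$ and $h^{-1}$ are continuous. It also shows that $\xi(u)$ exists only if $\Psi_u(x)\to\infty$ as $\|x\|\to\infty$ in $X$, and the converse holds by compactness. The set of $u$ with this growth property is convex, and it is the range of $h$. \qed

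\subsection{Proof of Proposition \ref{prop:order}}
Consider
\[
D=\{a-b:\ a\ne b,\ h(a)\le h(b)\}.
\]
By Proposition \ref{prop:inverse}, the pairs $(u,u')$ of values of $h$ with $u\le u'$ and $u\ne u'$ form a convex set. Its image under the continuous map $(u,u')\mapsto h^{-1}(u)-h^{-1}(u')$ is $D$, so $D$ is connected.

The set $D$ avoids the boundary of the nonnegative orthant. Indeed, if $a\ge b$, $a\ne b$ and $a_i=b_i$, then $h_i(a)>h_i(b)$ by (C1). On the other hand, $D$ meets the interior of the orthant: for large $t$, take $(a,b)=(t\one,\pd)$ or $(\pd,-t\one)$, according to the alternative in (C1). Hence $D$ lies in that interior. \qed

\subsection{Proof of Lemma \ref{lem:fast}}
Let $z$ be the piecewise linear curve that passes through $(x_k,p_k)$ at time $\gamma_1+\dots+\gamma_{k-1}$. On its $k$th piece,
\[
\dot z=\Big(f(x_k,p_k)-x_k,\ \frac{\beta_k}{\gamma_k}\big(e(x_k)-p_k\big)\Big).
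\]
So $z$ is bounded and Lipschitz. By the Arzel\`a--Ascoli theorem, every sequence of shifts $z(t_m+\cdot)$ with $t_m\to\infty$ has a subsequence that converges locally uniformly on $\R$. The set $\mathcal L$ of all such limits is shift-invariant and, by a diagonal argument, compact.

Since $\beta_k/\gamma_k\to0$, each member of $\mathcal L$ has the form $(y(\cdot),p)$ with $p$ constant. Moreover, $y$ solves \eqref{eq:fast}. To see this, fix $\delta>0$ and a time $t$ at which $y$ is differentiable. For small $s>0$ and large $m$, every piece of $z$ that meets $[t_m+t,\,t_m+t+s]$ starts within $\delta$ of $(y(t),p)$, because $z$ is Lipschitz and $\gamma_k\to0$. The average velocity of the strategy over this interval thus lies in $K_\delta(y(t),p)$. Letting $m\to\infty$ and then $s\to0$ gives $\dot y(t)\in K_\delta(y(t),p)$.

Now let $(x,p)$ be a limit point, and choose $(y,p)\in\mathcal L$ with $y(0)=x$. Given $\varepsilon>0$, take $\eta$ from Assumption \ref{assm:fast}(ii). A subsequence of the backward shifts $y(\cdot-m)$ converges to some $\hat y$ with $(\hat y,p)\in\mathcal L$. By (i), $\|\hat y(T)-x^*(p)\|<\eta$ for some $T$. Hence $\|y(T-m)-x^*(p)\|<\eta$ for some $m>T$, and (ii) gives $\|y(0)-x^*(p)\|\le\varepsilon$. Since $\varepsilon$ is arbitrary, $x=x^*(p)$. \qed

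\subsection{Proof of Lemma \ref{lem:slow}}
Let $w_k=W(p_k)$ and $L=\limsup_kw_k$. For each $\varepsilon>0$, infinitely many $k$ satisfy
\begin{equation}\label{eq:fluct}
w_{k+1}>L-\varepsilon\qquad\text{and}\qquad w_{k+1}-w_k>-\varepsilon\beta_k.
\end{equation}
Otherwise there is $N$ such that, for $k\ge N$, the inequality $w_{k+1}>L-\varepsilon$ implies $w_k\ge w_{k+1}+\varepsilon\beta_k$. Inducting downward from any $m>N$ with $w_m>L-\varepsilon$, we get $w_N\ge L-\varepsilon+\varepsilon\sum_{k=N}^{m-1}\beta_k$. This is impossible, since $m$ can be arbitrarily large.

Choose a subsequence of indices that satisfy \eqref{eq:fluct} with $\varepsilon\to0$, and along which $(x_k,p_k)$ converges. By Lemma \ref{lem:fast}, the limit has the form $(x^*(q),q)$. Along this subsequence $p_{k+1}\to q$ as well, so $W(q)=L$. By the mean value theorem, for some $\zeta_k$ between $p_k$ and $p_{k+1}$,
\[
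\frac{w_{k+1}-w_k}{\beta_k}=\ip{\nabla W(\zeta_k),\,e(x_k)-p_k}\longrightarrow\ip{\nabla W(q),h(q)}.
\]
The limit is nonnegative by \eqref{eq:fluct}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Under (C2), apply Lemma \ref{lem:slow} with $W=V$. The point $q$ must be $\pd$, so $\limsup_kV(p_k)=0$. Hence $\pd$ is the only limit point of $(p_k)$.

Under (C1), let $\overline p=\limsup_kp_k$ and $\underline p=\liminf_kp_k$. For each $i$, Lemma \ref{lem:slow} with $W(p)=p_i$ gives a point $q\le\overline p$ with $q_i=\overline p_i$ and $h_i(q)\ge0$. Since $h_i$ increases in the other coordinates, $h_i(\overline p)\ge0$. In the same way, $W(p)=-p_i$ gives $h_i(\underline p)\le0$. Thus
\[
h(\underline p)\le h(\pd)\le h(\overline p),
\]
and Proposition \ref{prop:order} yields $\underline p\ge\pd\ge\overline p$.

In both cases $p_k\to\pd$, and Lemma \ref{lem:fast} gives $x_k\to x^*(\pd)=\xd$. Finally, $p_k$ stays in the convex hull of $\{p_1\}\cup e(X)$, which is bounded when $X$ is compact. \qed

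\subsection{Proof of Proposition \ref{prop:counter}}
\emph{(a)} Let $X=[-6,6]^2$, $\ell_i=x_i^2/2$ and $\Phi=\|x\|^2/2$. Then $e=0$, $h(p)=-p$, and (C2) holds with $V=\|p\|^2$. The equilibrium $x^*(p)$ is the projection of $-p$ onto $X$. For $y=(u,v)$, put
\[
\varphi(y)=4\max\{0,\min(u-|v|,\,1-u)\},\qquad G(y)=\varphi(y)\Big(1,\ \frac vu+u\Big),
\]
with $G=0$ where $\varphi=0$. The map $G$ is Lipschitz, because $|v|\le u\le1$ and $\varphi\le4u$ on its support. Take a Lipschitz $\chi:\R^2\to[0,1]$ equal to $1$ for $\|p\|\le1$ and to $0$ for $\|p\|\ge2$. Then
\[
f(x,p)=x^*(p)+\chi(p)\,G(x-x^*(p))
\]
is Lipschitz and takes values in $X$. Write $y_k=(u_k,v_k)=x_k-x^*(p_k)$, $s_k=v_k/u_k$ and $\varphi_k=\chi(p_k)\varphi(y_k)$.

For fixed $p$ and any steps with $\sum_k\gamma_k=\infty$, we have $y_k\to0$. Indeed, if $u_k\le|v_k|$ at some time, then $y_{k+1}=(1-\gamma_k)y_k$ from that time on. Otherwise $|s_k|<1$ for all $k$, and
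\[
s_{k+1}-s_k=\gamma_k\varphi_k\,u_k/u_{k+1}\ge\gamma_k\varphi_k/4.
\]
So $\sum_k\gamma_k\varphi_k<\infty$, and the bound $\|y_{k+1}\|\le(1-\gamma_k)\|y_k\|+3\gamma_k\varphi_k$ gives the claim.

However, for fixed $p$ with $\|p\|\le1$, every orbit that starts with $u>0$ and $|s|\le1/4$ reaches $u>1/8$. Suppose not. While $|s_k|\le1/2$, we have $\varphi_k\ge2u_k$, so
\[
u_{k+1}-u_k\ge\gamma_k\varphi_k/2\ge\gamma_ku_k,\qquad 0\le s_{k+1}-s_k\le2(u_{k+1}-u_k).
\]
The second inequality keeps $|s_k|\le1/2$ forever. The first then gives $u_k\to\infty$, a contradiction.

Now start the coupled dynamics from the incentive $(-1,0)$. Then $p_k=(-q_k,0)$ with $0<q_k\le1$, and
\[
y_{k+1}=(1-\gamma_k)y_k+\gamma_kG(y_k)+(\beta_kq_k,0).
\]
We choose the steps in stages $m=2,3,\dots$, with $\gamma_k=1/(k+1)$ except once in each stage. Stage $m$ has three parts.
\begin{enumerate}
\item Use $\beta_k=\gamma_k/m$ until these steps add up to at least $1$.
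\item Use $\beta_k=0$ until $y_k$ is so small that one step with $(\gamma_k,\beta_k)=(1/m,1/m^2)$ produces $u>0$ and $|s|\le1/4$. Take that step.
\item Use $\beta_k=0$ until $u>1/8$.
\end{enumerate}
Before starting the next stage, replace the finitely many zeros by positive numbers below $\gamma_k/m$. By continuity, they can be taken so small that the stage still ends with $u>1/8$. The resulting steps are square-summable and satisfy Assumption \ref{assm:steps}. We have $p_k\to0$, but $x_k\not\to0=\xd$.

\medskip
\emph{(b)} Take one player with $X=\R$ and $\ell=x^2/2$, so that $f(x,p)=x^*(p)=-p$. Fix any decreasing step sizes allowed by \cite{MKWS22}. Prescribe $x_k=\pm10^k$ with the periodic signs $+,+,-,-,\dots$, and define
\[
p_k=\frac{(1-\gamma_k)x_k-x_{k+1}}{\gamma_k},\qquad E_k=\frac{p_{k+1}-(1-\beta_k)p_k}{\beta_k}.
\]
Since $9\le\gamma_k|p_k|/10^k\le11$, we have $|p_{k+1}|\ge8|p_k|$. Hence $E_k$ has the sign of $p_{k+1}$, which is that of $-x_{k+2}$ and so that of $x_k$. Also $7/8\le\beta_k|E_k|/|p_{k+1}|\le9/8$, so $|E_k|$ is strictly increasing. There is therefore a smooth increasing function $e$ with $e(0)=0$ and $e(x_k)=E_k$.

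Define $\Phi$ by $\Phi'(x)=x+e(x)$. The unbounded sequence $(x_k,p_k)$ obeys both updates. Yet $h(p)=e(-p)-p$ satisfies both limit conditions in (C1), and satisfies (C2) with $V=p^2$.

\medskip
\emph{(c)} Let $X=\R^6$ and $M=S-\frac12I+\frac18\one\one^\top$, where $S$ is the cyclic shift. The matrix $M$ is invertible, with negative diagonal and positive off-diagonal entries. Choose smooth functions $\sigma_i$ with $\sigma_i'>0$ that equal the identity on $[-\frac12,\frac12]$, with range $(-1,12)$ for even $i$ and $(-12,1)$ for odd $i$. Put $b_i=(-1)^i/2$ and $y=M^\top x$, and define
\[
F(x)=-y-b,\qquad\Phi(x)=\sum_i\int_0^{y_i}\sigma_i(t)\,dt.
\]
Since $M_{ii}<0$, the map $F$ comes from quadratic costs $\ell_i$ that are strictly convex in $x_i$. We find $\pd=b$ and $h(p)=M\sigma(p-b)$, where $\sigma$ acts coordinatewise. In particular, $e(x^*(0))=h(0)=\frac32b$. For even $i$, $h_i(p)\to-\frac18$ as $p\to\infty$. For odd $i$, $h_i(p)\to\frac18$ as $p\to-\infty$. So $h$ has the required properties.

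On some invariant plane, identified with $\mathbb C$, the matrix $M$ acts as multiplication by the imaginary number $\lambda=\sqrt{-3}/2$. Put $q_k=p_k-b$ and $d_k=y_k-q_k$. Start with $d_1=0$ and with $q_1\ne0$ in this plane. As long as $y_k$ is small, the updates read
\begin{align*}
q_{k+1}-q_k&=\beta_k\big(\lambda q_k+(\lambda+1)d_k\big),\\
d_{k+1}&=(1-\gamma_k)d_k-(q_{k+1}-q_k).
\end{align*}
Take $r_k=(k+10^6)^{-1/3}$, $\gamma_k=r_k^2$ and $\beta_k=r_k^3$. By induction, $|d_k|\le r_k|q_k|$. Indeed, this bound gives $|q_{k+1}-q_k|\le0.9\,\beta_k|q_k|$, and hence
\[
|d_{k+1}|\le(r_k-0.1\,\beta_k)|q_k|\le r_k(1-\beta_k)^2|q_k|\le r_{k+1}|q_{k+1}|.
\]
As $\lambda$ is imaginary, $|q_{k+1}|/|q_k|=1+O(\beta_kr_k)$, and $\sum_k\beta_kr_k<\infty$. So $|q_k|/|q_1|$ stays between two positive constants that do not depend on $q_1$. For small $q_1$, the orbit therefore remains where $\sigma$ is the identity. It is bounded, and $p_k\not\to\pd$. \qed

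\end{document}
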